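# A Sharp Deformation Threshold and a Quasisymmetry Criterion for Function-Preserving Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the error estimate and the reproduction property of Saini's $g$-preserving neural network operators can be improved by the choice of their deformations $a_m$, subject to $m\|a_m-\mathrm{Id}\|_\infty\le C_a$. Under the standard assumptions on the sigmoidal function, we find an explicit threshold $\Gamma(\alpha)$, $0<\alpha\le1$. For $C_a<\Gamma(\alpha)$ we prove a lower bound which shows that an error $O(m^{-\alpha})$ forces $f/g\in\operatorname{Lip}\alpha$ locally in the interior of the domain. If the interior contains an integer, this implication fails for suitable deformations as soon as $C_a\ge\Gamma(\alpha)$; on any interval it fails for $C_a\ge\Gamma(\alpha)+1$. For the logistic and hyperbolic tangent sigmoids we obtain the asymptotics of the critical exponent and determine all functions that can be reproduced. A function $f$ that is not a multiple of $g$ can be reproduced on each compact interior subinterval, for all large $m$ and some $C_a$, if and only if $f/g$ is locally quasisymmetric.

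**Keywords:** Neural network operators; King-type operators; Lower bounds; Inverse theorems; Quasisymmetric functions.

**MSC 2020:** 41A25, 41A27, 41A30, 41A36, 30C62.

## 1. Introduction

Neural network operators (NNOs) approximate a function by an explicit network whose coefficients are its samples. They go back to Cardaliaguet and Euvrard [1], and their rates of convergence were studied by Anastassiou [2]. On $\mathcal D=[c,d]$, Costarelli and Spigler [3] considered
$$
F_m(h;u)=\frac{\sum_{j\in\Lambda_m}\varphi(mu-j)\,h(j/m)}{\sum_{j\in\Lambda_m}\varphi(mu-j)},\qquad \Lambda_m=\{j\in\mathbb Z: j/m\in\mathcal D\},
$$
where $\varphi(x)=\frac12[\rho(x+1)-\rho(x-1)]$ and $\rho$ is sigmoidal.

A second line of work begins with King [4], who changed the argument of the Bernstein operators so that $x^2$ is reproduced. Gonska, Piţul and Raşa [5] extended this device to continuous strictly increasing functions. Recently, Saini [6] combined a change of argument with a continuous weight $g>0$ and introduced
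$$
T_m^{(g)}(f;v)=g(v)\,F_m\big(f/g;\,a_m(v)\big),\qquad m\|a_m-\mathrm{Id}\|_\infty\le C_a. \tag{1.1}
$$
The main results of [6] are
$$
T_m^{(g)}g=g,\qquad \|T_m^{(g)}f-f\|_\infty\le K\,\omega(f/g,1/m). \tag{1.2}
$$

In (1.2) the deformation affects only the constant. This leaves open whether a well-chosen deformation can give a faster rate, and which further functions it can preserve. Converse results are available for max-product, interpolation and Kantorovich NNOs [7, 8, 9], none of which contains a free deformation. For best approximation by networks, Goebbels [10] gave counterexamples to inverse estimates. Acu and Raşa [11] showed that certain compactly supported kernels reproduce linear functions on interior subintervals. We are not aware of an earlier converse theorem for (1.1), or of a description of the functions preserved under its bound on $a_m$.

We answer both questions in the interior of $\mathcal D$. The first is governed by
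$$
\Gamma(\alpha)=\sup_{s>0}\Big[s-\Big(\sum_{j\in\mathbb Z}\varphi(s-j)\operatorname{sgn}(j)|j|^\alpha\Big)^{1/\alpha}\Big],\qquad 0<\alpha\le1. \tag{1.3}
$$
Let $\rho$ satisfy (P1)–(P3) below. If $C_a<\Gamma(\alpha)$, then no deformation gives the rate $m^{-\alpha}$ unless $f/g$ is locally in $\operatorname{Lip}\alpha$ on $(c,d)$ (Theorem 3.4). The threshold is exact, including the case of equality, when $(c,d)$ contains an integer. On other intervals it is exact up to an additive $1$ (Theorem 3.5).

The remaining results concern the sigmoids
$$
\rho(x)=(1+e^{-\gamma x})^{-1},\qquad\gamma>0. \tag{1.4}
$$
These include the logistic function ($\gamma=1$) and $(1+\tanh x)/2$ ($\gamma=2$), the two choices made in [6]. The critical exponent $\Gamma^{-1}(C_a)$ is asymptotic to $(1+\cosh\gamma)e^{-\gamma C_a}/\ln C_a$ as $C_a\to\infty$ (Theorem 3.7). A fixed sequence of deformations preserves a space of dimension at most two. A second function $f$ can be preserved on each compact interior subinterval, for large $m$, exactly when $f/g$ is locally quasisymmetric in the sense of Beurling and Ahlfors [12] (Theorem 4.3 and Corollary 4.4).

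Three earlier ideas enter the proofs. Deriving an inverse theorem from a recursion between scales goes back to Berens and Lorentz [13]. Our oscillation estimate is a lattice form of reflection coupling [14], a standard tool for mean value equations (see [15]). The choice $a_m=(F_mh)^{-1}\circ h$ is that of [4, 5].

## 2. Preliminaries

All intervals are nondegenerate. For a compact interval $J$, we write $J^\eta$ for its closed $\eta$-neighbourhood, $\|\cdot\|_J$ for the supremum norm on $J$, and $\omega_J$ for the modulus of continuity on $J$. The letters $K,\kappa$ denote positive constants, independent of $m$ and of the points considered, which may change from line to line. We always take $m\ge m_0:=\lceil1/(d-c)\rceil$, and $g\in C(\mathcal D)$ is strictly positive.

As in [6], $\rho$ has limits $0$ at $-\infty$ and $1$ at $+\infty$, and satisfies:

- **(P1)** $\rho(-x)=1-\rho(x)$;
- **(P2)** $\rho\in C^2(\mathbb R)$ is strictly increasing, and concave on $[0,\infty)$;
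- **(P3)** $\rho(x)=O(|x|^{-1-\beta})$ as $x\to-\infty$, for some $\beta>1$.

Thus $\rho'$ is positive, even, and nonincreasing on $[0,\infty)$. The kernel $\varphi$ is denoted by $\varrho_\rho$ in [6].

**Definition 2.1.** A sequence of continuous maps $a_m:\mathcal D\to\mathcal D$ is *$C$-admissible* if $m\|a_m-\mathrm{Id}\|_\infty\le C$ for all $m$. It is *admissible* if this holds for some $C\ge0$. It *preserves $f$ on $J$* if $T_m^{(g)}f=f$ on $J$ for all sufficiently large $m$.

For functions $H$ on $\mathbb R$ of at most quadratic growth we put
$$
G_m(H;u)=\sum_{j\in\mathbb Z}\varphi(mu-j)H(j/m),\qquad\text{and we set}\quad \Phi(x)=\tfrac12[\rho(x+1)+\rho(x)].
$$

**Lemma 2.2.**

(i) *$\varphi$ is positive, even, and nonincreasing on $[0,\infty)$. Moreover, $\sum_{j\ge k}\varphi(s-j)=\Phi(s-k)$ and $\sum_j\varphi(s-j)=1$.*

(ii) *For $t\ge2$,*
$$\sum_{|s-j|\ge t}\big(\varphi(s-j)+|\varphi'(s-j)|\big)\le4\rho(2-t).$$
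*In particular, $\sup_s\sum_j\varphi(s-j)(s-j)^2<\infty$.*

(iii) *If $H$ has at most linear growth, then*
$$
G_m(H;u')-G_m(H;u)=\sum_k\Big[H\big(\tfrac km\big)-H\big(\tfrac{k-1}m\big)\Big]\big[\Phi(mu'-k)-\Phi(mu-k)\big].
$$
*Hence $G_mH$ is nondecreasing, or strictly increasing, whenever $H$ is.*

*Proof.* Part (i) follows from the properties of $\rho'$ and telescoping. In (ii), each one-sided tail of $\varphi$ is at most $\rho(1-t)$. Each one-sided tail of $|\varphi'|$ telescopes and is at most $\rho'(t-1)\le\rho(t-1)-\rho(t-2)\le\rho(2-t)$. The moment bound follows by integrating the tails against $2t\,dt$ and using (P3). Part (iii) is summation by parts. ∎

By the *constant extension* of $h$ from a compact interval we mean the continuous function on $\mathbb R$ that equals $h$ there and is constant on either side.

**Lemma 2.3.** *Let $J^\eta\subset\mathcal D$, let $h\in C(\mathcal D)$, and let $H$ be the constant extension of $h$ from $J^\eta$. For $m$ large in terms of $\rho$ and $\eta$,*
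$$
\|F_mh-G_mH\|_J\le K\|h\|_\infty\,\rho(2-m\eta). \tag{2.1}
$$
*If, in addition, $h$ is nondecreasing on $J^\eta$ and increases by at least $\Delta_m$ on each of its subintervals of length $1/m$, then*
$$
(F_mh)'\ge m\big[\kappa\Delta_m-K\|h\|_\infty\,\rho(2-m\eta)\big]\quad\text{on }J. \tag{2.2}
$$

*Proof.* By Lemma 2.2(ii), the numerator of $F_mh$ differs from $G_mH$ on $J$ by $O(\|h\|_\infty\rho(2-m\eta))$, and the denominator differs from $1$ by $O(\rho(2-m\eta))$. The same bounds hold for the derivatives of these differences, divided by $m$. Also $|G_mH|+|(G_mH)'|/m\le K\|h\|_\infty$. This gives (2.1), and the same bound for $(F_mh-G_mH)'/m$.

For (2.2), keep only the term $k=\lfloor mu\rfloor$ in Lemma 2.2(iii). It yields $(G_mH)'(u)\ge m\Delta_m\min_{[0,1]}\Phi'$. ∎

**Lemma 2.4.** *Let $J^\eta\subset\mathcal D$ and $h\in C(\mathcal D)$. Suppose that, for all large $m$, the function $F_mh$ is strictly increasing on $J^\eta$ and*
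$$F_m(h;v-C/m)\le h(v)\le F_m(h;v+C/m),\qquad v\in J.$$
*Then some $C$-admissible sequence preserves $gh$ on $J$.*

*Proof.* For large $m$ put $a_m=(F_mh|_{J^\eta})^{-1}\circ h$ on $J$. This map is continuous and within $C/m$ of the identity. Extend it affinely on both sides of $J$, with $a_m(c)=c$ and $a_m(d)=d$. For the other $m$ take $a_m=\mathrm{Id}$. ∎

## 3. Lower Bounds and the Deformation Threshold

For $r>0$ let $p_r(y)=\operatorname{sgn}(y)|y|^r$. For $0<\alpha\le1$ define
$$
S_\alpha(s)=\sum_j\varphi(s-j)p_\alpha(j),\qquad \sigma_\alpha=p_{1/\alpha}\circ S_\alpha,\qquad\psi(s)=S_1(s)-s.
$$
The functions $S_\alpha$ and $\sigma_\alpha$ are odd and strictly increasing in $s$, and jointly continuous in $(\alpha,s)$. The function $\psi$ is odd and $1$-periodic. In this notation, $\Gamma(\alpha)=\sup_{s>0}[s-\sigma_\alpha(s)]$.

For $s>0$ and $k\ge1$ put $b_k(s)=\varphi(s-k)-\varphi(s+k)\ge0$. Then
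$$
S_\alpha(s)=\sum_{k\ge1}b_k(s)k^\alpha,\qquad
\tau(s):=1-\sum_{k\ge1}b_k(s)=\tfrac12\big[\rho(1-s)+2\rho(-s)+\rho(-1-s)\big]>0. \tag{3.1}
$$
Hölder's inequality gives
$$
S_\alpha(s)\le(1-\tau(s))^{1-\alpha}S_1(s)^\alpha. \tag{3.2}
$$

We begin with the basic properties of the threshold.

**Lemma 3.1.** *$\Gamma$ is finite, continuous and strictly decreasing on $(0,1]$, with $\Gamma(0+)=\infty$ and $\Gamma(1)=\max|\psi|$. Moreover,*
$$|\sigma_\alpha(s)-s|\le\Gamma(\alpha),\qquad s\in\mathbb R. \tag{3.3}$$

*Proof.* The value of $\Gamma(1)$ follows from the oddness and periodicity of $\psi$. Apply the inequality $|p_\alpha(w)-1-\alpha(w-1)|\le K(w-1)^2$, valid for all real $w$, with $w=j/s$. It gives $S_\alpha(s)=s^\alpha\big(1+\alpha\psi(s)/s+O(s^{-2})\big)$, and hence
$$s-\sigma_\alpha(s)=-\psi(s)+O(1/s),\qquad s\to\infty,$$
locally uniformly in $\alpha\in(0,1]$. Together with joint continuity, this shows that $\Gamma$ is finite and continuous.

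For $s>0$, (3.1) exhibits $\sigma_\alpha(s)$ as the power mean of order $\alpha$ of a nonconstant random variable. It therefore increases strictly with $\alpha$. For $\alpha<1$ we get $\Gamma(\alpha)>\Gamma(1)=\limsup_{s\to\infty}[s-\sigma_\alpha(s)]$, so the supremum is attained at some $s>0$. It follows that $\Gamma$ is strictly decreasing. By (3.2), $\sigma_\alpha(s)\to0$ as $\alpha\to0$, so $\Gamma(0+)=\infty$.

Finally, for $s>0$ we have $-\Gamma(\alpha)\le\sigma_\alpha(s)-s\le\psi(s)\le\Gamma(\alpha)$. Oddness gives (3.3). ∎

The next estimate loses no constant, which is what makes an exact threshold possible.

**Lemma 3.2.** *Let $H$ be bounded on $\mathbb R$, $i\in\mathbb Z$ and $s>0$. If $|mu-i|\le s$ and $|mu'-i|\le s$, then*
$$
|G_m(H;u')-G_m(H;u)|\le\sum_{k\ge1}b_k(s)\operatorname{osc}\Big(H;\big[\tfrac{i-k}m,\tfrac{i+k}m\big]\Big).
$$

*Proof.* We may assume that $m=1$, $i=0$, $u<u'$ and $G_1(H;u')\ge G_1(H;u)$. Put $x=(u+u')/2$ and
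$$
\widetilde H(y)=\sup_{[x,y]}H\quad(y\ge x),\qquad \widetilde H(y)=\inf_{[y,x]}H\quad(y\le x).
$$
Then $\widetilde H$ is nondecreasing, and $\widetilde H(y')-\widetilde H(y)\le\operatorname{osc}(H;[y,y'])$ for $y<y'$. This is immediate if $y\le x\le y'$. If $x\le y$, it follows from $\widetilde H(y')=\max\{\widetilde H(y),\sup_{[y,y']}H\}$ and $\widetilde H(y)\ge H(y)$. The case $y'\le x$ is symmetric.

Both $\widetilde H(j)-H(j)$ and $\varphi(u'-j)-\varphi(u-j)$ are nonnegative for $j\ge x$ and nonpositive for $j\le x$. Using this, and then Lemma 2.2(iii), we obtain
$$
\begin{aligned}
G_1(H;u')-G_1(H;u)&\le G_1(\widetilde H;u')-G_1(\widetilde H;u)\\
&\le G_1(\widetilde H;s)-G_1(\widetilde H;-s)=\sum_{k\ge1}b_k(s)\big[\widetilde H(k)-\widetilde H(-k)\big].\qquad∎
\end{aligned}
$$

Lemma 3.2 is centred at a node. To use it at an arbitrary point, we need an index $m$ of prescribed size for which that point is almost a node.

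**Lemma 3.3.** *Let $0<\varepsilon<1$ and $Q=\lceil1/\varepsilon\rceil$, and let $\mathcal Q$ be the set of rationals with denominator at most $Q$. Let $x\ge4Q/\varepsilon$ and $z\in\mathbb R$. If no integer $m\in[(1-\varepsilon)x,x]$ satisfies $\operatorname{dist}(mz,\mathbb Z)\le\varepsilon$, then*
$$0<\operatorname{dist}(z,\mathcal Q)<\frac2{\varepsilon x}.$$

*Proof.* The interval contains a multiple of every positive integer up to $Q$, so $z\notin\mathcal Q$. By Dirichlet's theorem there are integers $1\le l\le Q$ and $p$ with $\xi:=|lz-p|\le\varepsilon$. For $m=lk$ we have $\operatorname{dist}(mz,\mathbb Z)=\operatorname{dist}(k\xi,\mathbb Z)$. As $lk$ runs through $[(1-\varepsilon)x,x]$, the numbers $k\xi$ cross an interval of length at least $(\varepsilon x/l-2)\xi\ge\varepsilon x\xi/(2l)$, in steps of at most $\varepsilon$. This length must be less than $1$. Hence $|z-p/l|=\xi/l<2/(\varepsilon x)$. ∎

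We can now prove the lower bound.

**Theorem 3.4.** *Let $0<\alpha\le1$ and $0\le C_a<\Gamma(\alpha)$. Let $J,J'\subset\mathcal D$ be compact intervals such that $J'$ contains a neighbourhood of $J$ in $\mathbb R$. There is $\kappa>0$ such that, for every $C_a$-admissible sequence, every $f\in C(\mathcal D)$ and every $n\ge m_0$,*
$$
\|f\|_\infty+\max_{m_0\le m\le n}m^\alpha\|T_m^{(g)}f-f\|_{J'}\ \ge\ \kappa\,n^\alpha\,\omega_J\big(f/g,1/n\big). \tag{3.4}
$$

*Proof.* Let $W$ be the left side of (3.4), and put $h=f/g$. Constants in this proof do not depend on $f$, $n$ or $\{a_m\}$. Choose $\eta$ with $J^{4\eta}\subset J'$, let $H$ be the constant extension of $h$ from $J^{4\eta}$, and write
$$\Omega(z,\delta)=\operatorname{osc}(H;[z-\delta,z+\delta]).$$
Fix $s>0$ with $\sigma_\alpha(s)<s-C_a$, and put $\tau=\tau(s)$. Choose $\varepsilon\in(0,1)$ so small that
$$
t:=s-C_a-\varepsilon>0,\qquad \vartheta:=B^\alpha S_\alpha(s)<1,\qquad\text{where }B:=\frac{1+\varepsilon}{(1-\varepsilon)t}.
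$$
Put $\delta_n=t/n$, and let $\delta_*>0$ be a sufficiently small constant. Call $\delta\in[\delta_n,\delta_*]$ *good for $z$* if there are integers $m\in[(1-\varepsilon)t/\delta,\,t/\delta]$ and $i$ with $|mz-i|\le\varepsilon$. Call the other $\delta\in[\delta_n,\delta_*]$ *bad for $z$*.

**(i) A recursion at good scales.** Let $z\in J^\eta$, and let $\delta$ be good for $z$, with $m,i$ as above. Then $m\le n$, and $m$ is large because $\delta_*$ is small. For $|v-z|\le\delta$ we have $v\in J^{2\eta}$, $a_m(v)\in J^{3\eta}$ and
$$|ma_m(v)-i|\le C_a+t+\varepsilon=s.$$
By (2.1) and the definition of $W$,
$$|H(v)-G_m(H;a_m(v))|\le KWm^{-\alpha}\le KW\delta^\alpha.$$
Since $(k+\varepsilon)/m\le Bk\delta$ for $k\ge1$, Lemma 3.2 gives
$$
\Omega(z,\delta)\le K_1W\delta^\alpha+\sum_{k\ge1}b_k(s)\,\Omega(z,Bk\delta). \tag{3.5}
$$

**(ii) Solving the recursion.** Choose $M_0=K_2W$ so that $M_0\ge K_1W/(1-\vartheta)$ and $M_0\delta_*^\alpha\ge2\|h\|_\infty$. Let $z\in J^\eta$ and $M\ge M_0$, and assume that $\Omega(z,\delta)\le M\delta^\alpha$ for every $\delta$ that is bad for $z$. We claim that
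$$
\Omega(z,\delta)\le\tau^{-1}M\delta^\alpha\qquad\text{for all }\delta\ge\delta_n. \tag{3.6}
$$
Let $N=\sup_{\delta\ge\delta_n}\big(\Omega(z,\delta)-M\delta^\alpha\big)_+$. This number is finite, and only good $\delta$ contribute to it. Since $\Omega(z,\cdot)$ is nondecreasing,
$$\Omega(z,r)\le N+M\delta_n^\alpha+Mr^\alpha\qquad\text{for all }r>0.$$
Inserting this in (3.5), we obtain for good $\delta$
$$
\Omega(z,\delta)\le(K_1W+\vartheta M)\delta^\alpha+(1-\tau)(N+M\delta_n^\alpha)\le M\delta^\alpha+(1-\tau)(N+M\delta_n^\alpha).
$$
Thus $N\le(1-\tau)(N+M\delta_n^\alpha)$, that is, $N\le(\tau^{-1}-1)M\delta_n^\alpha$. This proves (3.6).

**(iii) Bad scales.** By Lemma 3.3, a point $z'\in\mathcal Q\cap J^\eta$ has no bad scales. Hence (3.6) holds at $z'$ with $M=M_0$.

Now let $z\in J$, and let $\delta$ be bad for $z$. Lemma 3.3 provides $z'\in\mathcal Q$ with $|z-z'|\le B'\delta$, where $B'=2/(\varepsilon t)$. As $\delta_*$ is small, $z'\in J^\eta$. Therefore
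$$\Omega(z,\delta)\le\Omega\big(z',(1+B')\delta\big)\le\tau^{-1}(1+B')^\alpha M_0\,\delta^\alpha.$$
So (3.6) holds at every $z\in J$ with $M=\tau^{-1}(1+B')^\alpha M_0$. Taking $\delta=\max\{1,t\}/n$ gives $\omega_J(h,1/n)\le KWn^{-\alpha}$. ∎

Next we show what happens at and above the threshold.

**Theorem 3.5.** *Let $0<\alpha\le1$ and $x_0\in(c,d)$. Put $\Gamma^*=\Gamma(\alpha)$ if $x_0\in\mathbb Z$, and $\Gamma^*=\Gamma(\alpha)+1$ otherwise. Let*
$$h_\alpha(v)=p_\alpha(v-x_0),\qquad h(v)=h_\alpha(v)\ln|v-x_0|,\qquad h(x_0)=0.$$

(a) *There is a $\Gamma^*$-admissible sequence for which $\|T_m^{(g)}(gh)-gh\|_\infty=O(m^{-\alpha})$, although $h\notin\operatorname{Lip}\alpha$ on any neighbourhood of $x_0$.*

(b) *If $C_a>\Gamma^*$ and $J\subset(c,d)$ is a compact interval, then some $C_a$-admissible sequence preserves $gh_\alpha$ on $J$.*

*Proof.* **(i) The deformation.** Put $\theta_m(u)=x_0+p_{1/\alpha}(G_m(h_\alpha;u))$. This function is continuous and strictly increasing. By the homogeneity and monotonicity of $p_\alpha$,
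$$
\sigma_\alpha\big(mu-\lceil mx_0\rceil\big)\le m\big(\theta_m(u)-x_0\big)\le\sigma_\alpha\big(mu-\lfloor mx_0\rfloor\big).
$$
Hence $m|\theta_m(u)-u|\le\Gamma^*$ by (3.3). The inverse $A_m=\theta_m^{-1}$ is therefore continuous on $\mathbb R$, and
$$
m|A_m(v)-v|\le\Gamma^*,\qquad G_m(h_\alpha;A_m(v))=h_\alpha(v). \tag{3.7}
$$
Let $H$ be $h_\alpha$ or $h$, and let $u$ range over a compact subset of $(c,d)$. For $j\notin\Lambda_m$ we have $1+|H(j/m)|\le K(j/m-u)^2$. The second moment bound then gives
$$
F_m(H;u)=G_m(H;u)+O(m^{-2}). \tag{3.8}
$$

**(ii) Proof of (a).** The sequence $a_m=\min\{d,\max\{c,A_m\}\}$ is $\Gamma^*$-admissible. With $\ell(y)=p_\alpha(y)\ln|y|$ we have
$$h(v)=m^{-\alpha}\ell(m(v-x_0))-h_\alpha(v)\ln m.$$
Put $\pi_j=\varphi(mA_m(v)-j)$, $y_j=j-mx_0$ and $t=m(v-x_0)$. By (3.7), the term containing $\ln m$ is reproduced exactly, and
$$
G_m(h;A_m(v))-h(v)=m^{-\alpha}\sum_j\pi_j[\ell(y_j)-\ell(t)],\qquad\sum_j\pi_j(y_j-t)^2\le K.
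$$
We show that the first sum is bounded. For $|t|\le1$ this follows from $|\ell(y)|\le K(1+y^2)$. For $|t|\ge1$ we have
$$|\ell(y)-\ell(t)-\ell'(t)(y-t)|\le K(y-t)^2,\qquad y\in\mathbb R.$$
Indeed, if $|y-t|\le|t|/2$, use Taylor's formula and the boundedness of $\ell''$ on $\{|y|\ge1/2\}$. Otherwise $1$, $|t|$ and $|y|$ are at most $3|y-t|$, and each term can be estimated separately. It remains to bound $\ell'(t)\sum_j\pi_j(y_j-t)$. If $\alpha<1$, both factors are bounded. If $\alpha=1$, the second factor vanishes by (3.7).

With (3.8), this gives the error $O(m^{-\alpha})$ on a neighbourhood of $x_0$. For $v$ outside that neighbourhood, $|h(y)-h(v)|\le K|y-v|$ for all $y\in\mathcal D$. Since the denominator of $F_m$ is at least $\varphi(1)$, the error there is $O(1/m)$. Finally, $|h(x_0+\delta)-h(x_0)|=\delta^\alpha\ln(1/\delta)$ for small $\delta>0$.

**(iii) Proof of (b).** Choose $\eta$ with $J^{2\eta}\subset\mathcal D$. For $h_\alpha$ we may take $\Delta_m=\kappa/m$ in (2.2). By (P3), $(F_mh_\alpha)'\ge\kappa$ on $J^\eta$ for large $m$. By (3.7) and (3.8),
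$$
F_m(h_\alpha;v+C_a/m)\ge h_\alpha(v)+\kappa\,\frac{C_a-\Gamma^*}m-\frac K{m^2}\ge h_\alpha(v)
$$
for $v\in J$ and large $m$. The inequality at $v-C_a/m$ is analogous, and Lemma 2.4 applies. ∎

Theorems 3.4 and 3.5(a) give the following.

**Corollary 3.6.** *Suppose that $(c,d)$ contains an integer, and let $0<\alpha\le1$. The implication*
$$\|T_m^{(g)}f-f\|_\infty=O(m^{-\alpha})\ \Longrightarrow\ f/g\in\operatorname{Lip}\alpha\text{ locally on }(c,d)$$
*holds for all $f\in C(\mathcal D)$ and all $C_a$-admissible sequences if and only if $C_a<\Gamma(\alpha)$.*

For $C\ge\Gamma(1)$ we call $\alpha^*(C)=\Gamma^{-1}(C)$ the *critical exponent*.

**Theorem 3.7.** *For the sigmoid (1.4),*
$$\alpha^*(C)\sim\frac{(1+\cosh\gamma)\,e^{-\gamma C}}{\ln C},\qquad C\to\infty.$$

*Proof.* Denote the right side by $\alpha_0$, and fix $\varepsilon\in(0,1)$. Throughout, $s=C+t$. By definition, $\alpha<\alpha^*(C)$ if and only if $S_\alpha(s)<t^\alpha$ for some $t>0$. By (3.1), $\tau(s)\le(1+\cosh\gamma)e^{-\gamma s}$, and the two sides are asymptotically equal as $s\to\infty$.

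**(i) Lower estimate.** Let $\alpha=(1-\varepsilon)\alpha_0$, and fix $t>0$ with $e^{-\gamma t}>1-\varepsilon$. By (3.2),
$$\ln\big(S_\alpha(s)/t^\alpha\big)\le-(1-\alpha)\tau(s)+\alpha\ln\big(S_1(s)/t\big).$$
Since $\ln(S_1(s)/t)\sim\ln C$, this is negative for large $C$. Hence $\alpha<\alpha^*(C)$.

**(ii) Upper estimate.** Let $\alpha=(1+\varepsilon)\alpha_0$. Distinguishing $k\ge s/2$ and $1\le k<s/2$, we see that
$$\ln(s/k)\le\big(2|s-k|+4(s-k)^2\big)/s.$$
Since $\ln(s/t)\ge C/s$, it follows that $\sum_kb_k(s)\ln(s/k)\le K/s\le(K/C)\ln(s/t)$. Using $x^\alpha\ge1+\alpha\ln x$, we obtain, uniformly in $t>0$,
$$
\frac{S_\alpha(s)}{t^\alpha}\ge1-\tau(s)+\alpha\sum_kb_k(s)\ln\frac kt\ge1-\alpha_0e^{-\gamma t}\ln C+(1-o(1))\,\alpha\ln\Big(1+\frac Ct\Big).
$$
Now $e^{\gamma t}\ln(1+C/t)\ge(1-o(1))\ln C$ uniformly in $t$. For $t\le\ln C$ this is clear. For $t\ge\ln C$ and large $C$, use $\ln(1+C/t)\ge t^{-1}\ln(1+C)$ and $e^{\gamma t}\ge t$. Thus, for large $C$, we have $S_\alpha(s)\ge t^\alpha$ for all $t>0$, and so $\alpha\ge\alpha^*(C)$. ∎

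## 4. Preservation of a Second Function

Throughout this section $\rho$ is the sigmoid (1.4), and $q=e^\gamma$. Then
$$
\varphi(x)=\frac{\sinh\gamma}{2(\cosh\gamma x+\cosh\gamma)},\qquad\text{so that}\qquad \kappa q^{-|x|}\le\varphi(x)\le Kq^{-|x|}. \tag{4.1}
$$

**Definition 4.1.** A continuous function $h$ is *locally quasisymmetric* on an open interval $I$ if it is strictly monotone on $I$ and, for each compact interval $J\subset I$, there are $M\ge1$ and $r_0>0$ with $J^{r_0}\subset I$ and
$$
\frac1M\le\frac{h(x+r)-h(x)}{h(x)-h(x-r)}\le M,\qquad x\in J,\quad0<r\le r_0. \tag{4.2}
$$

We first prove a unique continuation property.

**Lemma 4.2.** *Let $h\in C(\mathcal D)$ be constant on $[x_1,x_2]\subset\mathcal D$. If an admissible sequence preserves $gh$ on $[x_1,x_2]$, then $h$ is constant on $\mathcal D$.*

*Proof.* As $F_m$ reproduces constants, we may assume that $h=0$ on $[x_1,x_2]$. Let $b\le d$ be maximal with $h=0$ on $[x_1,b]$. We show that $b=d$; reflection then treats the left side. Suppose that $b<d$, and let $m$ be large.

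**(i) A rational function with many zeros.** Put $i=\lfloor mb\rfloor-1$ and $L=i-\lceil mx_1\rceil-1$. Let $h_j=h((i+j)/m)$ if $i+j\in\Lambda_m$, and $h_j=0$ otherwise. Set $w_j=(h_{j+1}-h_{j-1})/2$. Then $h_0=h_1=0$, and $w_j=0$ for $-L\le j\le0$. Moreover,
$$
\sum_jh_j\varphi(s-j)=R(q^s),\qquad R(z)=\sum_jw_j\frac z{z+q^j}.
$$
The last sum has $O(m)$ nonzero terms. Hence $|R|\le Km$ on every circle $|z|=q^{k+1/2}$, $k\in\mathbb Z$.

Let $\eta=(x_2-x_1)/4$ and $n=\lfloor\eta m/(2C_a+1)\rfloor$, where the sequence is $C_a$-admissible. For $1\le\nu\le n$ put
$$v_\nu=x_1+2\eta+\nu(2C_a+1)/m,\qquad s_\nu=ma_m(v_\nu)-i.$$
The $s_\nu$ are distinct and lie in $[-L+\eta m,0]$. Since $F_m(h;a_m(v_\nu))=0$, each $z_\nu=q^{s_\nu}$ is a zero of $R$.

**(ii) The maximum principle.** Fix $\varepsilon>0$ with $b+\varepsilon<d$ and $\varepsilon(d-c)+\varepsilon^2<\eta^2/(2C_a+1)$. With $N=\lfloor\varepsilon m\rfloor$ we have $NL+N^2\le n\eta m$ for large $m$. The function
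$$
\Psi(z)=R(z)\,z^{-N}\prod_{j=1}^N(1+zq^{-j})\prod_{\nu=1}^n(1-z_\nu/z)^{-1}
$$
has only removable singularities in the annulus $q^{-L-1/2}\le|z|\le q^{N+1/2}$.

On the outer circle,
$$|z|^{-N}\le q^{-N^2},\qquad\prod_{j=1}^N|1+zq^{-j}|\le2^Nq^{N^2/2},\qquad|1-z_\nu/z|\ge1-q^{-1/2}.$$
So $|\Psi|\le q^{-N^2/2+O(m)}$ there. On the inner circle, $|1+zq^{-j}|\le2$ and $|1-z_\nu/z|\ge(q^{1/2}-1)q^{\eta m}$. So there
$$|\Psi|\le q^{NL-n\eta m+O(m)}\le q^{-N^2+O(m)}.$$
Consequently $|\Psi|\le q^{-N^2/2+O(m)}$ in the whole annulus.

**(iii) Recovering the samples.** For $1\le k\le N/4$,
$$
|\Psi(-q^k)|=|w_k|\,q^{-Nk}\prod_{\substack{1\le j\le N\\ j\ne k}}|1-q^{k-j}|\prod_{\nu=1}^n(1+z_\nu q^{-k})^{-1}\ge|w_k|\,q^{-N^2/4}(1-q^{-1})^N2^{-n}.
$$
Hence $|w_k|\le q^{-N^2/4+O(m)}$. From $h_0=h_1=0$ and $h_{k+1}=h_{k-1}+2w_k$ we get $\max_{0\le k\le N/4}|h_k|\to0$ as $m\to\infty$. By continuity, $h=0$ on $[b,b+\varepsilon/4]$. This contradicts the choice of $b$. ∎

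In the following characterization, neither monotonicity nor smoothness is assumed.

**Theorem 4.3.** *Let $\rho$ be given by (1.4), let $I\subset(c,d)$ be an open interval, and suppose that $f\in C(\mathcal D)$ is not a constant multiple of $g$. The following are equivalent.*

(a) *For every compact interval $J\subset I$, some admissible sequence preserves $f$ on $J$.*

(b) *The function $h=f/g$ is locally quasisymmetric on $I$.*

*Proof.* Assume (a).

**(i) Monotonicity.** By Lemma 4.2, $h$ is not constant on any subinterval of $I$. Suppose that $h\le h(x_0)$ on $[x_0-2\delta,x_0+2\delta]\subset I$. For large $m$, the interval $[x_0-\delta,x_0+\delta]$ contains a node with $h(j/m)\le h(x_0)-\kappa$. Preservation at $x_0$ and (4.1) give
$$
0=\sum_{j\in\Lambda_m}\varphi(ma_m(x_0)-j)\,[h(j/m)-h(x_0)]\le-\kappa q^{-m\delta}+Kq^{-2m\delta},
$$
which is false for large $m$. Local minima are excluded in the same way. Thus $h$ is injective on $I$, and hence strictly monotone. We may assume that it increases.

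**(ii) Comparing the two sides of a node.** Fix $J$ and $\eta$ with $J^{3\eta}\subset I$, and take an admissible sequence that preserves $f$ on $J^\eta$. Let $H$ be the constant extension of $h$ from $J^{3\eta}$. Put $H_j=H(j/m)$, $\varepsilon_m=q^{-\eta m}$ and
$$
R_i=\sum_{k\ge1}q^{-k}(H_{i+k}-H_i),\qquad L_i=\sum_{k\ge1}q^{-k}(H_i-H_{i-k}).
$$
For $i/m\in J^\eta$ and large $m$, (2.1) gives
$$\sum_j\varphi(ma_m(i/m)-j)(H_j-H_i)=O(\varepsilon_m).$$
The weights here are comparable to $q^{-|i-j|}$, and $H$ is nondecreasing. So there is a constant $A$ with
$$
L_i\le A(R_i+\varepsilon_m),\qquad R_i\le A(L_i+\varepsilon_m). \tag{4.3}
$$

Fix an integer $N\ge1$ with $Aq^{-N}\le1/2$. Suppose that $i/m$ and $(i+N)/m$ lie in $J^\eta$, and put $D=(H_{i+N}-H_i)/(q-1)$. Monotonicity yields
$$R_i\le D+q^{-N}R_{i+N},\qquad L_{i+N}\le D+q^{-N}L_i.$$
Together with (4.3), these give
$$L_i\le A(D+\varepsilon_m)+\tfrac12R_{i+N},\qquad R_{i+N}\le A(D+\varepsilon_m)+\tfrac12L_i.$$
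Hence $L_i\le2A(D+\varepsilon_m)$, and in particular
$$
H_i-H_{i-k}\le2Aq^k(D+\varepsilon_m),\qquad k\ge1. \tag{4.4}
$$
For $k=\lfloor\eta m/2\rfloor$ the left side is bounded below by a positive constant, by strict monotonicity and compactness. So $D+\varepsilon_m\ge\kappa q^{-\eta m/2}$, which forces $\varepsilon_m\le D$ for large $m$. Now (4.4) with $k=N+3$ gives
$$H_i-H_{i-N-3}\le K(H_{i+N}-H_i).$$

Given $x\in J$ and small $r>0$, take $m=\lceil(N+1)/r\rceil$ and $i=\lceil mx\rceil$. Then $N+1\le mr\le N+2$, and therefore
$$
[x-r,x]\subset\big[\tfrac{i-N-3}m,\tfrac im\big],\qquad\big[\tfrac im,\tfrac{i+N}m\big]\subset[x,x+r].
$$
Thus $h(x)-h(x-r)\le K\,[h(x+r)-h(x)]$. Reflection gives the opposite inequality, and (b) follows.

**(iii) Sufficiency.** Assume (b), with $h$ increasing. Choose $\eta$ with $J^{3\eta}\subset I$, and let $M$ and $r_0\le\eta$ be as in (4.2) for $J^{3\eta}$. Let $H$ now be the constant extension of $h$ from $J^{2\eta}$. For $x\in J^{2\eta}$ and $r\le r_0$, (4.2) implies
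$$|h(x\pm2r)-h(x)|\le(1+M)\,|h(x\pm r)-h(x)|.$$
Put $p=\log_2(1+M)$ and $\delta_m(x)=h(x+1/m)-h(x)$. For large $m$, iteration gives
$$|h(y)-h(x)|\le K(1+m|y-x|)^p\,\delta_m(x),\qquad|y-x|\le r_0.$$
The choice $y=x+r_0$ shows that $\delta_m(x)\ge\kappa m^{-p}$. As $H$ is bounded, it follows that
$$|H(y)-h(x)|\le K(1+m|y-x|)^p\,\delta_m(x),\qquad x\in J^{2\eta},\ y\in\mathbb R.$$

For $v\in J$ and $C\ge1$ we therefore obtain, by (4.1),
$$
\frac{G_m(H;v+C/m)-h(v)}{\delta_m(v)}\ge\sum_{j\ge mv+1}\varphi(mv+C-j)-K\sum_{j<mv}\varphi(mv+C-j)(1+mv-j)^p\ge1-K'q^{-C},
$$
with $K'$ independent of $C$. Fix $C$ so large that the right side is at least $1/2$. Since $q^{-\eta m}=o(m^{-p})$, (2.1) gives $F_m(h;v+C/m)\ge h(v)$ on $J$ for large $m$. Symmetrically, after enlarging $C$, we get $F_m(h;v-C/m)\le h(v)$. By (2.2) with $\Delta_m=\kappa m^{-p}$, the function $F_mh$ is strictly increasing on $J^\eta$ for large $m$. Lemma 2.4 now gives (a). ∎

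**Corollary 4.4.** *Let $\rho$ be given by (1.4), and fix an admissible sequence and a compact interval $J\subset\mathcal D$. The functions in $C(\mathcal D)$ that it preserves on $J$ form a space of dimension at most two. If $J=\mathcal D$, they are the multiples of $g$.*

*Proof.* If a preserved $f$ vanishes at two interior points of $J$, then $f/g$ is not strictly monotone in the interior of $J$. By Theorem 4.3, $f$ is a multiple of $g$, and so $f=0$. This bounds the dimension.

If $J=\mathcal D$, evaluate the preservation identity at a maximum point of $f/g$. All weights are positive, so $f/g$ equals its maximum at every node for all large $m$. Hence it is constant. ∎

## 5. Examples and Applications

We keep the sigmoid (1.4).

### 5.1. Exponential and Logarithmic Preservation

A nonconstant real-analytic function $h$ is locally quasisymmetric if and only if it is monotone. Indeed, in the monotone case $|h'(x)|$ is comparable to $|x-x_0|^{2k}$ near any point $x_0$, for some integer $k\ge0$. Both increments in (4.2) are then comparable in modulus to $r(|x-x_0|+r)^{2k}$.

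In [6], exponential and logarithmic functions are preserved by two different operators. Applying Theorem 4.3 to $h(v)=e^{-\lambda v}\ln(1+\mu+v)$ shows when one operator can preserve both.

**Corollary 5.1.** *Let $\lambda>0$, $\mu+c>0$ and $g(v)=e^{\lambda v}$. The function $\ln(1+\mu+v)$ can be preserved on each compact subinterval of $(c,d)$ by an admissible sequence if and only if*
$$\lambda(1+\mu+v)\ln(1+\mu+v)\ne1\qquad\text{for all }v\in(c,d).$$

*Proof.* The derivative $h'(v)$ has the sign of $1-\lambda(1+\mu+v)\ln(1+\mu+v)$, which is strictly decreasing in $v$. ∎

The parameters $\mathcal D=[0,1]$, $\lambda=0.5$, $\mu=1.5$ of [6] satisfy this condition, since $1.25\ln2.5>1$. Hence the test function $e^{v/2}+\ln(2.5+v)$ used there can be recovered with zero error, for large $m$, on any compact subinterval of $(0,1)$.

### 5.2. Smooth and Singular Functions

Beurling and Ahlfors [12] constructed increasing homeomorphisms of $\mathbb R$ that satisfy (4.2) for all $x$ and $r$ and have derivative zero almost everywhere. For such $h$, the function $gh$ can be preserved on each compact interior subinterval.

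In contrast, let $h(v)=\operatorname{sgn}(v-x_0)e^{-1/(v-x_0)^2}$ with $x_0\in(c,d)$. This function is $C^\infty$ and strictly increasing, but the quotient in (4.2) at $x=x_0+r$ is unbounded as $r\to0$. No admissible sequence preserves $gh$ on a neighbourhood of $x_0$.

### 5.3. Size of the Threshold

The Fourier transform of $\varphi$ is $\widehat\varphi(\xi)=\pi\sin\xi/(\gamma\sinh(\pi\xi/\gamma))$. Poisson summation gives
$$
\psi(s)=\frac{2\pi}\gamma\sum_{k\ge1}\frac{\sin2\pi ks}{\sinh(2\pi^2k/\gamma)}.
$$
Thus $\Gamma(1)\approx3.36\times10^{-8}$ for the logistic function and $\Gamma(1)\approx3.25\times10^{-4}$ for the hyperbolic tangent sigmoid.

The bound $C_a=1/4$ that appears in [6] exceeds both values, so $\alpha^*(1/4)<1$. On $[0,2]$, for example, some $\frac14$-admissible sequence has zero error on $[\frac12,\frac32]$, for large $m$, for a function $f$ with $f/g$ not Lipschitz there. This statement concerns the class of deformations allowed in [6], and not the particular one used in its experiments.

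## 6. Conclusion

The constant $C_a$ decides whether the estimate (1.2) can be reversed. For $C_a<\Gamma(\alpha)$, the rate $m^{-\alpha}$ requires interior $\operatorname{Lip}\alpha$ regularity of $f/g$, whatever the deformation. If $(c,d)$ contains an integer, this fails from $C_a=\Gamma(\alpha)$ onward. For the logistic and hyperbolic tangent sigmoids, the deformation can add at most one dimension to the preserved space. In the interior, the functions that can be added are exactly the products of $g$ with locally quasisymmetric functions.

Three questions remain open. On intervals without an interior integer, the threshold is located only between $\Gamma(\alpha)$ and $\Gamma(\alpha)+1$. The lower bound has not been proved up to the endpoints. Finally, Lemma 4.2 uses the rational structure of (1.4), and we do not know for which other sigmoidal functions Theorem 4.3 holds.
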